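# On the Existence of Priors for Which Bayesian Beliefs Converge at Every Parameter

Claude

*Autonomous unpublished manuscript*

ABSTRACT

A Bayesian decision-maker is certain that her beliefs will converge, but they may fail to do so at the parameter that actually generates her data. Feldman asked whether general learning models admit a full-support prior whose posteriors converge almost surely at *every* parameter. Allowing ties among optimal actions to be broken at random, we prove that every learning problem on a Polish parameter space admits such a prior if and only if the space is σ-compact. On a σ-compact space any prior can be repaired by moving an arbitrarily small amount of mass, and limit beliefs are then self-confirming at every parameter. On any other Polish space there is an identified two-armed bandit for which every full-support prior fails. *JEL* Classification Numbers: C11, D83.

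## I. INTRODUCTION

The limit theory of Bayesian learning in economics rests on the Martingale Convergence Theorem. This is true of the theory of optimal experimentation (Easley and Kiefer [9], Aghion, Bolton, Harris and Jullien [1]) and of work on convergence to rational expectations (Blume and Easley [4], Bray and Kreps [5]). As in the consistency theorem of Doob [7], the conclusions hold outside a set of parameters of prior probability zero, and nothing prevents the true parameter from lying in that set.

Feldman [11], building on Freedman [13], showed that the exceptional set matters. In a two-armed bandit with countably many outcomes, beliefs and actions can fail to converge for a residual set of pairs of parameters and priors. In the spirit of Diaconis and Freedman [6], he considered admitting only those full-support priors whose posteriors converge almost surely at every parameter. He left open whether such priors exist in general learning models. He also suggested that the dimension of the parameter space is the decisive feature, and that in smooth finite-dimensional models convergence at every parameter might follow from the methods of Schwartz [26].

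The question is circular in a way that its statistical counterpart is not. With exogenous data one fits a prior to a given sampling scheme, as with the tail-free priors of Freedman [12]. Here the sampling scheme is the agent's policy, and changing the prior changes the policy. Existing results either retain a null set or require special structure. For Gaussian regression with feedback, Sternby [27] and Kumar [19] obtain convergence at almost every parameter, and Nassiri-Toussi and Ren [23] show that the exceptional set can be nonempty. The recent global results of Kaji, Kandori and Yamamoto [18] on optimal learning in that model likewise hold almost everywhere. Fudenberg and He [14] do obtain conclusions at every parameter, but these concern the payoffs of patient agents with finitely many actions and outcomes and with priors comparable to Dirichlet priors.

This paper answers Feldman's question. The decisive property turns out to be σ-compactness.

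Suppose first that the parameter space Θ is σ-compact. Examples are Euclidean space, the Hilbert cube, and the set of all Lipschitz demand curves on a compact interval with the uniform metric. Then arbitrarily close to any prior there is a full-support prior, with an optimal policy for it, under which the Easley–Kiefer conclusions hold at every parameter. Beliefs converge, the truth lies in the support of the limit, and limit actions are myopically optimal and confirm the limit belief (Theorem 4.4). The result extends to economies with heterogeneous priors (Corollary 4.5). The adjustment of the prior is needed even in dimension one: the uniform prior fails in a smooth Bernoulli bandit on [0, 1] (Proposition 4.7).

Suppose instead that Θ is Polish and not σ-compact. Then there is an identified two-armed bandit on Θ in which, for *every* full-support prior, discount factor and optimal policy, neither beliefs nor actions converge at some parameters (Theorem 4.8). These parameters form a residual set whenever compact subsets of Θ have empty interior. For a myopic agent, every full-support prior can fail even when each action by itself permits consistent estimation (Proposition 4.10).

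The existence proof lets an adversary choose the prior and looks for a fixed point. The idea of turning a bound that holds on average into a pointwise bound in this way is due to Levin [20], whose "neutral measures" exist on compact spaces; see Gács [15]. Müller and Norets [22] and Duanmu, Roy and Smith [8] use fixed points similarly to give credible sets frequentist coverage in a fixed experiment. Here the prior and an infinite-horizon policy must be found together, and the property to be transferred is asymptotic. The category arguments in the converse descend from Freedman [13].

## II. NOTATION AND MATHEMATICAL PRELIMINARIES

### II.1. *Conventions and Standard Facts*

For a separable metric space $W$, let $P(W)$ be the Borel probability measures on $W$ with the topology of weak convergence, written $\Rightarrow$. We write $\nu(f)=\int f\,d\nu$. The total variation norm $\|\cdot\|$ is normalized to agree with the $L_1$ norm of densities. A measure has *full support* if it charges every nonempty open set. Besides martingale inequalities and the basic theory of weak convergence [3], we use the following facts.

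(F1) If $g$ is bounded and continuous on $W\times W'$, then $(w,\nu)\mapsto\nu(g(w,\cdot))$ is continuous on $W\times P(W')$.

(F2) A lower semicontinuous (l.s.c.) function $W\to[0,\infty]$ is the limit of an increasing sequence of bounded, continuous, nonnegative functions.

(F3) (Tietze) Given distinct points of $W$ with no convergent subsequence, any assignment to them of values in an interval extends to a continuous function from $W$ into that interval.

(F4) (Fan–Glicksberg [16]) A correspondence from a nonempty compact convex subset of a locally convex Hausdorff space to itself has a fixed point if it has a closed graph and nonempty convex values.

### II.2. *Category and σ-Compactness*

A space is *σ-compact* if it is a countable union of compact sets. A subset of a Polish space is *residual* if it contains a countable intersection of dense open sets. By Baire's theorem, residual sets are dense.

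For a Polish space Θ, let $\Theta^*$ be the closed set of points that belong to no σ-compact open set.

LEMMA 2.1. *$\Theta^*$ is empty if and only if Θ is σ-compact. Every nonempty relatively open subset of $\Theta^*$ contains a sequence with no subsequence converging in Θ. If all compact subsets of Θ have empty interior, then $\Theta^*=\Theta$.*

Proof. By the Lindelöf property $\Theta\setminus\Theta^*$ is σ-compact, which gives the first claim. Suppose $V$ is open and $V\cap\Theta^*$ has compact closure $K$. Then $V$ is a countable union of closed subsets of the σ-compact set $K\cup(\Theta\setminus\Theta^*)$. Hence $V$ is σ-compact and $V\cap\Theta^*=\emptyset$. This gives the second claim. The third follows from Baire's theorem. ∎

## III. THE MODEL

### III.1. *Learning Problems*

The *parameter space* Θ is a nonempty Borel subset of a Polish space. This covers all σ-compact metric spaces. A *learning problem* on Θ consists of:

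i) a compact metric space $X$ of actions and a Polish space $Y$ of outcomes;

ii) a map $q:X\times\Theta\to P(Y)$ that is continuous in total variation;

iii) a bounded continuous reward $R:X\times Y\to\mathbb R$ and a discount factor $\alpha\in[0,1)$.

In period $t=0,1,\dots$ the agent chooses $x_t$ and observes $y_t$ drawn from $q(x_t,\theta)$. By Scheffé's lemma, ii) holds whenever outcomes have densities that are continuous in $(x,\theta)$. The expected reward $u(x,\theta)=\int R(x,y)\,q(dy|x,\theta)$ is bounded and continuous, and nothing else about $R$ is used in the existence theorem.

Since $X\times\Theta$ is separable, some $\lambda\in P(Y)$ dominates every $q(x,\theta)$. Fix a jointly Borel density $q(y|x,\theta)$ with respect to λ.

### III.2. *Policies and Probability Spaces*

Let $\Omega=(X\times Y)^\infty$, and let $\mathcal H_t$ be the σ-field generated by $(x_0,y_0,\dots,y_{t-1},x_t)$. A *policy* is a sequence of Borel stochastic kernels selecting each action as a function of the preceding history.

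In the manner of Milgrom and Weber [21], we identify a policy with the measure $\sigma\in P(\Omega)$ that it generates when all outcomes are drawn from λ. The set $S$ of policies then consists of the σ satisfying
$$\int g(x_0,y_0,\dots,x_t)f(y_t)\,d\sigma=\lambda(f)\int g\,d\sigma$$
for all $t$ and all bounded continuous $f$ and $g$. This set is convex, closed and tight, and hence compact.

Let $r$ be a Borel kernel from $X$ to $Y$ with density $r(y|x)$ with respect to λ. When σ is used and outcomes are drawn from $r$, the law $Q_r^\sigma$ of the history has density $L_t^r=\prod_{s<t}r(y_s|x_s)$ with respect to σ on $\mathcal H_t$. Integrating out the last outcome and using induction gives
$$\int|L^r_t-L^{r'}_t|\,d\sigma\le t\,\sup_x\|r(x)-r'(x)\|.\tag{1}$$

For $r=q(\cdot,\theta)$ we write $Q_\theta^\sigma$, $E_\theta^\sigma$ and $L_t(\theta)$. These are the *objective* laws. A prior $\mu\in P(\Theta)$ gives the *subjective* law $P_\mu^\sigma=\mu(d\theta)Q_\theta^\sigma(d\omega)$, with expectation $E_\mu^\sigma$.

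By (1) and the compactness of $X$, the restriction of $Q_\theta^\sigma$ to $\mathcal H_t$ is norm continuous in θ, uniformly in σ. We record two consequences. Call an event *observable* if it is a countable union of events in $\bigcup_t\mathcal H_t$.

(P1) If μ has full support, an event in $\mathcal H_t$ that is $P_\mu^\sigma$-null is $Q_\theta^\sigma$-null for every θ.

(P2) If $D$ is observable and $Q_n\to Q$ in norm on each $\mathcal H_t$, then $\liminf Q_n(D)\ge Q(D)$. In particular, $\theta\mapsto Q_\theta^\sigma(D)$ is l.s.c.

### III.3. *Posterior Beliefs and Optimal Policies*

The posterior $\mu_t$ is the measure $L_t(\theta)\mu(d\theta)$, normalized. If its mass is zero or infinite, set $\mu_t=\mu$. By (P1), this convention is irrelevant at every θ when μ has full support. For bounded Borel $f$ we have $\mu_t(f)=E_\mu^\sigma[f(\theta)|\mathcal H_t]$.

The *path* $\xi^\mu=(x_t,\mu_t)_{t\ge0}$ is a Borel map from Ω to $Z=(X\times P(\Theta))^\infty$. This map does not depend on σ.

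A *behavioral rule* is a correspondence Φ from $P(\Theta)$ to $X$ with nonempty values and a closed graph. Given Φ, let
$$\Sigma(\mu)=\{\sigma\in S:\ x_t\in\Phi(\mu_t)\text{ for all }t,\ P_\mu^\sigma\text{-a.s.}\}.$$

Optimization is a special case. Let $\Psi(\nu,x)$ be the law of the next belief when action $x$ is taken at belief ν. It is continuous in $(\nu,x)$, by [10] or by Lemma 4.1(i) below applied to constant policies. The contraction mapping theorem therefore gives a bounded continuous $V$ with
$$V(\nu)=\max_xJ(\nu,x),\qquad J(\nu,x)=\nu(u(x,\cdot))+\alpha\int V\,d\Psi(\nu,x).$$
Thus $\Phi^*(\nu)=\arg\max_xJ(\nu,x)$ is a behavioral rule. The expected discounted reward of any policy σ equals
$$V(\mu)-\sum_t\alpha^tE_\mu^\sigma[V(\mu_t)-J(\mu_t,x_t)].$$
So for $\alpha>0$, σ is *optimal for* μ exactly when $\sigma\in\Sigma(\mu)$ for the rule $\Phi^*$. For $\alpha=0$ we take this as the definition, so that the agent is myopic in every period.

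A prior μ is *everywhere convergent* if it has full support and there is a policy σ, optimal for μ, such that for every $\theta\in\Theta$ the sequence $\mu_t$ converges in $P(\Theta)$, $Q_\theta^\sigma$-a.s.

Randomization serves only to break ties. If $\Phi^*$ is single-valued, σ is the usual stationary policy.

## IV. LIMIT THEOREMS

### IV.1. *Continuity in the Prior and the Policy*

Bayes' rule can be discontinuous in the prior along individual histories. The law of the path is better behaved.

LEMMA 4.1. *Let $g$ be bounded and continuous on $\Theta\times Z$.*

(i) *The map $(\mu,\sigma)\mapsto E_\mu^\sigma\, g(\theta,\xi^\mu)$ is continuous on $P(\Theta)\times S$.*

(ii) *The map $(\theta,\mu,\sigma)\mapsto E_\theta^\sigma\, g(\theta,\xi^\mu)$ is continuous at every point at which μ has full support.*

Proof. See the Appendix. ∎

LEMMA 4.2. *For any behavioral rule, Σ has nonempty convex values and a closed graph.*

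Proof. A closed-graph correspondence with nonempty values in a compact metric space has a Borel selection [2, Proposition 7.33]. Applying such a selection to $\mu_t$ in each period gives an element of $\Sigma(\mu)$. The values are convex because $P_\mu^\sigma$ is affine in σ and $\xi^\mu$ does not depend on σ. Finally, the paths with $x_t\in\Phi(\mu_t)$ for all $t$ form a closed subset of $Z$. By Lemma 4.1(i), assigning probability one to this set is a closed condition on $(\mu,\sigma)$. ∎

### IV.2. *Limit Outcomes when Θ is σ-Compact*

Let Θ be σ-compact. Choose nonempty compact sets $K_1,K_2,\dots$ that cover Θ and include among them the singletons of a countable dense set. Fix a behavioral rule Φ, a prior ρ and $\varepsilon\in(0,1]$, and put
$$C=\Big\{(1-\varepsilon)\rho+\varepsilon\sum_{j\ge1}2^{-j}\nu_j:\ \nu_j\in P(K_j)\Big\}.$$
The set $C$ is a continuous affine image of $\prod_jP(K_j)$, so it is compact and convex. All its members have full support.

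To motivate the next result, let $T$ measure how badly a path behaves. Suppose an adversary places the mass $\varepsilon2^{-j}$ at the points of $K_j$ where $T$ has the largest objective expectation. If the resulting measure is the agent's own prior, then her subjective bound on $T$ also controls those worst points.

PROPOSITION 4.3. *Let $T_1,T_2,\dots:\Theta\times Z\to[0,\infty]$ be l.s.c. Suppose there are constants $c_i\in(0,\infty)$ with $E_\mu^\sigma T_i(\theta,\xi^\mu)\le c_i$ for all $\mu\in C$ and $\sigma\in\Sigma(\mu)$. Then there exist $\mu\in C$ and $\sigma\in\Sigma(\mu)$ such that*
$$E_\theta^\sigma\,T_i(\theta,\xi^\mu)\le 2^{i+j}c_i/\varepsilon\qquad\text{for all }i,j\text{ and all }\theta\in K_j.$$

Proof. The function $T=\sum_i2^{-i}T_i/c_i$ is l.s.c. By (F2), choose bounded continuous functions $0\le g_n\uparrow T$, and define
$$\Gamma_n(\nu,\mu,\sigma)=\int E_\theta^\sigma\, g_n(\theta,\xi^\mu)\,\nu(d\theta).$$
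By Lemma 4.1(ii) and (F1), $\Gamma_n$ is continuous on $C\times C\times S$. It is affine in ν. By Lemma 4.2, the correspondence
$$(\mu,\sigma)\mapsto\Big(\arg\max_{\nu\in C}\Gamma_n(\nu,\mu,\sigma)\Big)\times\Sigma(\mu)$$
therefore satisfies the hypotheses of (F4) on $C\times S$. At a fixed point $(\mu^n,\sigma^n)$, for all $\nu\in C$ and $m\le n$,
$$\Gamma_m(\nu,\mu^n,\sigma^n)\le\Gamma_n(\nu,\mu^n,\sigma^n)\le\Gamma_n(\mu^n,\mu^n,\sigma^n)\le1.$$

Let $(\mu,\sigma)$ be a subsequential limit of these fixed points. Then $\sigma\in\Sigma(\mu)$, and $\Gamma_m(\nu,\mu,\sigma)\le1$ for all $m$ and all $\nu\in C$. By monotone convergence,
$$\int E_\theta^\sigma T(\theta,\xi^\mu)\,\nu(d\theta)\le1\qquad\text{for every }\nu\in C.$$
Given $\theta\in K_j$, take $\nu_j=\delta_\theta$. This yields $\varepsilon2^{-j}E_\theta^\sigma T(\theta,\xi^\mu)\le1$. ∎

It remains to express the limit theory as the finiteness of countably many l.s.c. functions whose subjective expectations are bounded uniformly in the prior and the policy.

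THEOREM 4.4. *Consider a learning problem on a σ-compact space Θ, a behavioral rule Φ, a prior ρ and $\varepsilon\in(0,1]$. There exist a full-support prior $\mu\ge(1-\varepsilon)\rho$ and a policy $\sigma\in\Sigma(\mu)$ such that for every $\theta\in\Theta$ the following hold $Q_\theta^\sigma$-a.s.:*

(i) *$\mu_t\Rightarrow\mu_\infty$ for some $\mu_\infty\in P(\Theta)$;*

(ii) *θ lies in the support of $\mu_\infty$;*

(iii) *every limit point $x$ of $(x_t)$ lies in $\Phi(\mu_\infty)$ and satisfies $q(x,\theta')=q(x,\theta)$ for all $\theta'$ in the support of $\mu_\infty$;*

(iv) *if $\Phi=\Phi^*$, every such $x$ maximizes the one-period reward $\mu_\infty(u(x,\cdot))$.*

*In particular, everywhere convergent priors are dense in total variation.*

Proof. Fix a countable base of Θ. Let $\mathcal F$ be a countable family of continuous functions $\Theta\to[0,1]$ that is closed under products, contains the constant 1, and contains for each basic set $U$ a function $f$ with $\{f>0\}=U$. By the monotone class theorem, a finite signed measure that annihilates $\mathcal F$ is zero. Let $\mathcal B$ be a countable algebra generating the Borel sets of $Y$.

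We define four countable families of functions on $\Theta\times Z$. The bounds given hold under $P_\mu^\sigma$ for all $\mu\in C$ and $\sigma\in S$.

*(a) Oscillation.* For $f\in\mathcal F$ and rationals $0<a<b<1$, count the upcrossings of $\mu_t(f)$ from strictly below $a$ to strictly above $b$. Having at least $n$ such upcrossings is an open condition, so the count is l.s.c. By Doob's upcrossing inequality its expectation is at most $1/(b-a)$.

*(b) Escape of mass.* Choose compact sets $M_i$ with $\nu(\Theta\setminus M_i)\le4^{-i}$ for all $\nu\in C$. For instance, adjoin $K_1,\dots,K_{2i}$ to a compact set of ρ-measure at least $1-4^{-i}$. Count the $i\ge1$ for which
$$\sup_t\mu_t(\Theta\setminus M_i)>2^{-i}.$$
Each of these conditions is open, because the mass of an open set is l.s.c. in the measure. By the maximal inequality, the $i$th has probability at most $2^{-i}$. So the count is l.s.c. with expectation at most 1.

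*(c) Loss of the truth.* For $f\in\mathcal F$, count the $i\ge1$ for which
$$f(\theta)>2^{-i}\quad\text{and}\quad\inf_t\mu_t(f)<4^{-i}.$$
These conditions are also open. If τ is the first time that $\mu_t(f)<4^{-i}$, the $i$th has probability at most
$$2^iE_\mu^\sigma[f(\theta);\tau<\infty]=2^iE_\mu^\sigma[\mu_\tau(f);\tau<\infty]\le2^{-i}.$$
So this count too is l.s.c. with expectation at most 1.

*(d) Informativeness.* For $f\in\mathcal F$ and $B\in\mathcal B$, let $\kappa(x,\nu)$ be the covariance under ν of $f$ and $q(B|x,\cdot)$. By (F1), κ is continuous, so $\sum_t\kappa(x_t,\mu_t)^2$ is l.s.c. Since $y_t$ is $\mathcal H_{t+1}$-measurable,
$$E_\mu^\sigma\big[(\mu_{t+1}(f)-\mu_t(f))1_B(y_t)\,\big|\,\mathcal H_t\big]=E_\mu^\sigma\big[(f(\theta)-\mu_t(f))\,q(B|x_t,\theta)\,\big|\,\mathcal H_t\big]=\kappa(x_t,\mu_t).$$
Jensen's inequality and the orthogonality of martingale increments give
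$$E_\mu^\sigma\sum_t\kappa(x_t,\mu_t)^2\le\sum_tE_\mu^\sigma(\mu_{t+1}(f)-\mu_t(f))^2\le1.$$

Let $(\mu,\sigma)$ be given by Proposition 4.3 for all these functions, and fix any θ. With $Q_\theta^\sigma$-probability one, all of them are finite and, by (P1), $x_t\in\Phi(\mu_t)$ for all $t$. Consider such a path.

By (b), the sequence $(\mu_t)$ is tight and hence relatively compact. By (a), $\mu_t(f)$ converges for every $f\in\mathcal F$, so all limit points coincide. This proves (i).

By (c), $f(\theta)>0$ implies $\inf_t\mu_t(f)>0$ and hence $\mu_\infty(f)>0$. So $\mu_\infty$ charges every basic neighborhood of θ, which proves (ii).

Let $x$ be a limit point of $(x_t)$. Since Φ has a closed graph, $x\in\Phi(\mu_\infty)$. By (d), $\kappa(x,\mu_\infty)=0$ for all $f$ and $B$. For each $B\in\mathcal B$, the signed measure
$$\big[q(B|x,\theta')-\mu_\infty(q(B|x,\cdot))\big]\,\mu_\infty(d\theta')$$
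therefore annihilates $\mathcal F$ and is zero. The continuous function $q(B|x,\cdot)$ is thus constant on the support of $\mu_\infty$, and that support contains θ. This proves (iii).

Finally, let $\Phi=\Phi^*$. By (iii), action $x$ leaves the belief $\mu_\infty$ unchanged, so $V(\mu_\infty)=\mu_\infty(u(x,\cdot))/(1-\alpha)$. Playing any $x'$ forever shows that $V(\mu_\infty)\ge\mu_\infty(u(x',\cdot))/(1-\alpha)$. This proves (iv). ∎

The theorem also covers $n$ agents who have different priors and observe the same history. There $x_t$ may be a temporary equilibrium, selected by public randomization if there are several. Conclusion (iii) then says that every limit point is an equilibrium at which all agents forecast outcomes correctly.

COROLLARY 4.5. *Let Θ be σ-compact, and let Φ be a correspondence from $P(\Theta)^n$ to $X$ with nonempty values and a closed graph. Given priors $\rho^1,\dots,\rho^n$ and $\varepsilon\in(0,1]$, there are full-support priors $\mu^i\ge(1-\varepsilon)\rho^i$ and a policy σ with the following property. For every θ, $Q_\theta^\sigma$-a.s., $x_t\in\Phi(\mu_t^1,\dots,\mu_t^n)$ for all $t$, and (i)–(iii) hold for each agent, with $\Phi(\mu^1_\infty,\dots,\mu^n_\infty)$ in place of $\Phi(\mu_\infty)$.*

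Proof. Use the parameter space $\Theta\times\{1,\dots,n\}$, with $q$ ignoring the label $i$. The beliefs that charge every label form a dense open set $D$, on which the conditionals $\nu(\cdot|i)$ are continuous in ν. The closure of the graph of $\nu\mapsto\Phi(\nu(\cdot|1),\dots,\nu(\cdot|n))$, $\nu\in D$, defines a behavioral rule, and taking the closure changes nothing on $D$.

Apply Theorem 4.4 to this rule, the prior $n^{-1}\sum_i\rho^i\times\delta_i$, and $\varepsilon/n$. Put $\mu^i=\mu(\cdot|i)$. Then $\mu^i\ge(1-\varepsilon)\rho^i$ and $\mu^i$ has full support. By (P1), almost surely $\mu_t\in D$ and $\mu^i_t=\mu_t(\cdot|i)$. The law $Q^\sigma_{(\theta,i)}$ does not depend on $i$, so by (ii) the support of $\mu_\infty$ almost surely contains $(\theta,i)$ for every $i$. Hence $\mu_\infty\in D$, and (i)–(iii) pass to the conditionals. ∎

### IV.3. *A Smooth Example in Dimension One*

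A *bounded bandit* is a learning problem in which $X=\{1,2\}$, $Y$ is countable and discrete, λ charges every point, and the laws $q_i(\theta)=q(i,\theta)$ belong to
$$\mathcal P=\{p\in P(Y):\ \lambda/2\le p\le2\lambda\}.$$
As in Rothschild [25], the arms may be dependent under the prior.

For $p=(p_1,p_2)\in\mathcal P^2$, the law $Q_p^\sigma$ is realized by reading the successive outcomes of arm $i$ from an i.i.d. sequence with law $p_i$. On each $\mathcal H_t$, both $Q_p^\sigma$ and $P_\mu^\sigma$ are equivalent to σ. So an optimal policy satisfies $x_t\in\Phi^*(\mu_t)$ $Q_p^\sigma$-a.s., even if no parameter generates $p$.

Write $u_i=u(i,\cdot)$, and let $j$ denote the arm other than $i$. Relative to full information, starting with arm $j$ loses at least $\nu((u_i-u_j)^+)$, while playing arm $i$ forever loses $\nu((u_j-u_i)^+)/(1-\alpha)$. Therefore
$$(1-\alpha)\,\nu((u_i-u_j)^+)>\nu((u_j-u_i)^+)\quad\Longrightarrow\quad\Phi^*(\nu)=\{i\}.\tag{2}$$
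This inequality holds on a neighborhood of any belief concentrated on $\{u_i>u_j\}$.

LEMMA 4.6. *In a bounded bandit, let μ have full support, $\sigma\in S$ and $p\in\mathcal P^2$. The following hold $Q_p^\sigma$-a.s.*

(i) *If only arm $i$ is played infinitely often and $\mu\{q_i=p_i\}>0$, then $\mu_t$ converges in norm to a belief concentrated on $\{q_i=p_i\}$.*

(ii) *If $p=(q_1(\theta),q_2(\theta))$ for some θ, then $\mu_t(\Theta_\delta)\to0$ for every $\delta>0$. Here $\Theta_\delta$ is the open set of $\theta'$ such that $\|q_i(\theta')-p_i\|>\delta$ for each arm $i$ that is played infinitely often.*

Proof. Let $\Lambda_{i,n}(r)$ be the likelihood ratio of $r\in\mathcal P$ to $p_i$ on the first $n$ outcomes of arm $i$. If the arms have been played $n_1$ and $n_2$ times before period $t$, then $\mu_t(d\theta')$ is proportional to
$$\Lambda_{1,n_1}(q_1(\theta'))\,\Lambda_{2,n_2}(q_2(\theta'))\,\mu(d\theta').$$

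(i) By the strong law, the mixture $\int_{\{q_i\ne p_i\}}q_i(\theta')^\infty\mu(d\theta')$ is singular with respect to $p_i^\infty$. Its density on the first $n$ outcomes, $\int_{\{q_i\ne p_i\}}\Lambda_{i,n}(q_i)\,d\mu$, therefore tends to zero a.s. On $\{q_i=p_i\}$ we have $\Lambda_{i,n}(q_i)=1$. The other arm eventually contributes a fixed factor that is bounded above and away from zero. The claim follows.

(ii) Empirical distributions converge in norm a.s., and the logarithms of one-period likelihood ratios are uniformly bounded. So, uniformly in $\theta'$, the logarithm of the displayed product of likelihood ratios is
$$-n_1D_1(\theta')-n_2D_2(\theta')+o(t),$$
where $D_i(\theta')=\sum_yp_i(y)\log[p_i(y)/q_i(\theta')(y)]$. By Pinsker's inequality this is at most $-t\delta^2/2+o(t)$ on $\Theta_\delta$. The $D_i$ are continuous and vanish at θ, so it is at least $-t\delta^2/4+o(t)$ on a neighborhood of θ. That neighborhood has positive prior mass. ∎

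Part (i) says that a set of positive prior mass which fits one arm exactly will defeat parameters which fit it only approximately. Selection among equally well-fitting parameters is a familiar effect; see Jin [17] for a recent economic application. In the next example it produces cycles like those that Nyarko [24] obtains from misspecification, although here the model is correctly specified.

Let $\Theta=[0,1]$, and let each arm pay 1 for a success and 0 for a failure. Arm 2 succeeds with probability $s_2(\theta)=3/4-\theta/2$. Arm 1 succeeds with probability $s_1(\theta)$, where $s_1$ is $C^\infty$, equals $1/2$ on $[0,1/3]\cup\{1\}$, and lies in $(1/2,3/4)$ elsewhere.

PROPOSITION 4.7. *In this bandit, take any $\alpha\in[0,1)$, any full-support prior with no atom at 1, and any optimal policy. At $\theta=1$, almost surely both arms are played infinitely often and beliefs do not converge.*

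Proof. If only arm 1 is played infinitely often, then by Lemma 4.6(i) beliefs converge to a belief on $[0,1/3]$, where arm 2 is strictly better. If only arm 2 is played infinitely often, then by Lemma 4.6(ii) they converge to $\delta_1$, where arm 1 is strictly better. Each case contradicts (2).

So both arms are played infinitely often. Suppose $\mu_t\Rightarrow\nu$. Some outcome of arm 2 occurs infinitely often, and updating on it is continuous in the belief, so this update fixes ν. As $s_2$ is injective, $\nu=\delta_{\theta'}$ for some $\theta'$. By (2), $s_1(\theta')=s_2(\theta')$, so $\theta'\in(1/3,1)$. Then both arms distinguish $\theta'$ from 1, contradicting Lemma 4.6(ii). ∎

In this example every everywhere convergent prior has an atom at 1. So even in smooth one-dimensional models, no condition on a prior density can replace the adjustment made in Theorem 4.4.

### IV.4. *Generic Outcomes when Θ is not σ-Compact*

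The preceding example can be repaired by putting mass at the troublesome parameter. The next construction places the trouble at limit points that are missing from Θ, where no prior can put mass. Parameters close to a missing point imitate it for a long time, and a generic parameter imitates infinitely many missing points in succession.

THEOREM 4.8. *Let Θ be Polish and not σ-compact. There is a bounded bandit on Θ for which $\theta\mapsto(q_1(\theta),q_2(\theta))$ is a homeomorphism onto its image and the following holds. For every $\alpha\in[0,1)$, every full-support prior and every optimal policy σ, there is a residual subset of $\Theta^*$ at each point θ of which, $Q_\theta^\sigma$-a.s., both arms are played infinitely often and beliefs do not converge.*

Proof. *Step 1: the bandit.* Choose distinct points $d_k\in\Theta$ with no convergent subsequence. By (F3), take a continuous $\gamma:\Theta\to(-1,1)$ with $\gamma(d_k)\to1$ along even $k$ and $\gamma(d_k)\to-1$ along odd $k$. Only countably many level sets of γ can have nonempty interior relative to $\Theta^*$. After composing γ with an increasing homeomorphism of $(-1,1)$, we may therefore assume that $\Theta^*\cap\{\gamma=0\}$ is nowhere dense in $\Theta^*$. Put $A_1=\{\gamma>0\}$ and $A_2=\{\gamma<0\}$.

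Let $I=[-1,1]^\infty$, and choose a topological embedding $e:\Theta\to I$ whose first coordinate is γ and whose second coordinate is 0. Let $M$ be the closure of $e(\Theta^*)$ in $I$. Since $\Theta^*$ is closed, $M\cap e(\Theta)=e(\Theta^*)$. The set $M\setminus e(\Theta)$ is dense in $M$, for otherwise some point of $\Theta^*$ would have a compact neighborhood in $\Theta^*$, contrary to Lemma 2.1. Choose a sequence $(\zeta^n)$ that is dense in
$$\{\zeta\in M\setminus e(\Theta):\ 0<|\zeta_1|<1\}.$$
Let $N_1=\{n:\zeta^n_1>0\}$ and $N_2=\{n:\zeta_1^n<0\}$.

Choose pairwise disjoint open balls $B_n$, centered at distinct points $d_k$ and with radii tending to zero, such that for $n\in N_i$
$$B_n\subset A_j\quad\text{and}\quad|\gamma|>(1+|\zeta^n_1|)/2\ \text{ on }B_n.$$
These balls form a locally finite family. Let $b_n:\Theta\to[0,1]$ be continuous, equal to 0 off $B_n$, and equal to 1 near the center of $B_n$. With $v=(0,1,0,0,\dots)$, define continuous maps $e_1,e_2:\Theta\to I$ by
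$$e_i=(1-b_n)\,e+b_n\zeta^n+b_n(1-b_n)\,v\quad\text{on }B_n,\ n\in N_i,$$
and $e_i=e$ elsewhere.

Let $Y=\{1,2,\dots\}\times\{-1,1\}$ and $\lambda(k,s)=2^{-k}/2$. For $\zeta\in I$ put $p_\zeta(k,s)=2^{-k}(2+s\zeta_k)/4$. The map $\zeta\mapsto p_\zeta$ embeds $I$ in $\mathcal P$. Set $q_i(\theta)=p_{e_i(\theta)}$. On outcome $(1,s)$ arm 1 pays $4s$ and arm 2 pays $-4s$. All other outcomes pay zero. Then $u_1$ is the first coordinate of $e_1$, and $u_2$ is minus the first coordinate of $e_2$.

On $B_n$ with $n\in N_i$ we have $u_j=|\gamma|$ and $u_i\le|\zeta_1^n|<1$. Off the balls, $u_1=\gamma=-u_2$. This gives the first of two properties.

(a) Arm $i$ is strictly better on $A_i$, and $\max(u_1,u_2)=|\gamma|$ everywhere. On $B_n$ with $n\in N_i$ we have $u_j-u_i>(1-u_i)/2>0$.

(b) If $b_n(\theta)>0$ for some $n\in N_i$, then $e_i(\theta)\notin e(\Theta)$, because $e_i(\theta)$ either equals $\zeta^n$ or has a positive second coordinate. Consequently two distinct parameters can have the same image under $e_i$ only if both lie in $A_j$.

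Moreover, $e=e_1$ where $u_1\ge u_2$, and $e=e_2$ where $u_2\ge u_1$. Hence θ is a continuous function of $(q_1(\theta),q_2(\theta))$, as required.

Now fix α, μ and σ as in the statement. The set $\Theta^*\cap(A_1\cup A_2)$ is open and dense in $\Theta^*$, so by symmetry it suffices to treat $\Theta^*\cap A_1$.

*Step 2: generically, arm 2 is played infinitely often.* Let $D_m$ be the observable event that arm 2 is played at some $t\ge m$. By (P2), the set
$$G_m=\{\theta\in\Theta^*\cap A_1:\ Q_\theta^\sigma(D_m)>1-1/m\}$$
is relatively open. We show that it is dense in $\Theta^*\cap A_1$.

A nonempty relatively open subset of $\Theta^*\cap A_1$ has the form $\Theta^*\cap e^{-1}(O)$, with $O\subset\{0<\zeta_1<1\}$ open in $I$. The set $O$ contains some $\zeta^n$ with $n\in N_1$. Take $\theta_k\in\Theta^*\cap e^{-1}(O)$ with $e_1(\theta_k)=e(\theta_k)\to\zeta^n$. Along a subsequence, $e_2(\theta_k)$ converges to some $\zeta'\in I$. Put $p=(p_{\zeta^n},p_{\zeta'})$.

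The set $\{e_1=\zeta^n\}$ has nonempty interior and lies in $A_2$. Under $Q_p^\sigma$, if arm 2 were played only finitely often, then by Lemma 4.6(i) beliefs would converge to a belief on $A_2$. By (a) and (2), arm 2 would then be played in all late periods, a contradiction. Thus $Q_p^\sigma(D_m)=1$. By (1) and (P2), $\theta_k\in G_m$ for large $k$ in the subsequence.

So $\bigcap_mG_m$ is residual in $\Theta^*\cap A_1$. Since the events $D_m$ decrease, at each point of this set arm 2 is almost surely played infinitely often. Fix such a point θ.

*Step 3: beliefs do not converge.* Suppose $\mu_t\Rightarrow\nu$. By Lemma 4.6(ii), ν is concentrated on $\{e_1=e_1(\theta)\}\cup\{e_2=e_2(\theta)\}$. By (b), this set lies in $A_1$. Then by (2) arm 2 is played only finitely often, contrary to Step 2.

*Step 4: arm 1 is played infinitely often.* Suppose it is not. If $b_n(\theta)=1$ for some $n\in N_2$, then $\{e_2=e_2(\theta)\}$ has positive prior mass, and Lemma 4.6(i) contradicts Step 3.

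Otherwise there are a neighborhood $O$ of $e_2(\theta)$ and $\delta>0$ such that $u_1-u_2\ge\delta$ on $e_2^{-1}(O)$. There are two cases to check.

- If $0<b_n(\theta)<1$ for some $n\in N_2$, choose $O$ so that on $e_2^{-1}(O)$ the second coordinate of $e_2$ is positive and $u_2\le1-2\delta$. Then $e_2^{-1}(O)\subset\bigcup_{m\in N_2}B_m$, and (a) applies.
- If $b_n(\theta)=0$ for all $n\in N_2$, then $u_2(\theta)=-\gamma(\theta)<0$. Choose $O$ so that $u_2\le-\delta$ on $e_2^{-1}(O)$. By (a), $u_1\ge0$ there.

By Lemma 4.6(ii), $\mu_t(e_2^{-1}(O))\to1$. So (2) eventually forces arm 1, a contradiction. ∎

At these parameters both arms are sampled infinitely often, and their laws determine θ continuously. An observer can therefore estimate θ consistently from the agent's own data.

Theorems 4.4 and 4.8, with Lemma 2.1, give the characterization.

THEOREM 4.9. *Let Θ be Polish and $\alpha\in[0,1)$. Every learning problem on Θ with discount factor α admits an everywhere convergent prior if and only if Θ is σ-compact.*

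In Theorem 4.8 neither arm identifies θ by itself. The final result shows that, for a myopic agent, even identification by every action is no remedy. Her own choices design a rare signal which she believes comes almost entirely from a target set, although distant parameters also produce it. The behavior that Freedman [13] found for generic priors then occurs for all full-support priors.

PROPOSITION 4.10. *Let Θ be Polish and not σ-compact. There is a learning problem on Θ with $\alpha=0$ and countable $Y$ such that:*

(i) *one component of the outcome has a law that does not depend on the action, and the map from θ to this law is a homeomorphism onto its image;*

(ii) *for every full-support prior and every optimal policy σ, there is a residual subset of $\Theta^*$ at each point θ of which, $Q_\theta^\sigma$-a.s., $\limsup_t\mu_t(U)=1$ for all nonempty open $U\subset\Theta$.*

Proof. Fix a countable base. Let $(U_k,V_k)_{k\ge1}$ list, each infinitely often, all pairs of nonempty basic sets with $V_k\cap\Theta^*\ne\emptyset$. Take continuous functions $b_k:\Theta\to[0,1]$ with $\{b_k>0\}=U_k$. By Lemma 2.1 and (F3), take continuous functions $z_k:\Theta\to[1,\infty)$ with $z_k$ unbounded on $V_k\cap\Theta^*$.

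Let $X=[0,1]^\infty$. Write an action as $w=(w_k)$, and put $h_k=\min\{1,w_kz_k(\theta)\}$. An outcome consists of an index $k$, drawn with probability $2^{-k}$, and three conditionally independent bits with success probabilities
$$\frac{1+b_k}{3},\qquad\frac{b_k+h_k}{3},\qquad\frac{2+w_k(b_k/k-h_k)}{4}.$$
The reward is the third bit. The index and the first bit give (i), because the sets $\{b_k>0\}$ form a base.

At a belief ν, an optimal action maximizes $w_k[\nu(b_k)/k-\nu(h_k)]$ separately for each $k$. If ν has full support, this expression is positive for small $w_k>0$. Every optimal action therefore satisfies
$$w_k>0\quad\text{and}\quad\nu(h_k)<\nu(b_k)/k\qquad\text{for all }k.\tag{3}$$
All outcomes then have positive probability at all parameters, so full support and (3) persist in every period.

Call an outcome a *$k$-alarm* if its index is $k$ and its second bit is 1. Its likelihood is proportional to $b_k+h_k$ times a factor in $[1/12,1/2]$. By (3), the posterior mass of $\Theta\setminus U_k$ immediately after a $k$-alarm is at most $6\nu(h_k)/\nu(b_k)<6/k$.

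Fix $k$, and choose $\theta_n\in V_k\cap\Theta^*$ with $z_k(\theta_n)\to\infty$. Pass to a subsequence along which $b_l(\theta_n)$ and $z_l(\theta_n)$ converge in $[0,\infty]$ for every $l$. Then $q(y|w,\theta_n)$ converges for every $w$ and $y$ to a Borel probability kernel $r$. By Scheffé's lemma, $Q_{\theta_n}^\sigma\to Q_r^\sigma$ in norm on each $\mathcal H_t$. It follows from (P1) that actions are $Q_r^\sigma$-a.s. optimal, so $w_k>0$ in every period. The limiting value of $h_k$ is then 1. Under $Q_r^\sigma$ a $k$-alarm thus has conditional probability at least $2^{-k}/3$ in each period, and almost surely occurs infinitely often.

For a nonempty basic set $U$, let $D_{U,m}$ be the observable event that $\mu_t(U)>1-1/m$ for some $t\ge m$. By (P2), the set
$$\{\theta\in\Theta^*:\ Q_\theta^\sigma(D_{U,m})>1-1/m\}$$
is relatively open. By (P2) and the last two paragraphs, it meets $V_k$ whenever $U_k=U$ and $k>6m$. It is therefore dense in $\Theta^*$. Intersecting over $U$ and $m$ proves (ii). ∎

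## V. CONCLUDING REMARKS

On a σ-compact parameter space, the restriction on priors that Feldman contemplated can always be met, and at little cost. The required change alters the prior probability of any set by at most ε. Proposition 4.3 is also not specific to convergence. It transfers to every parameter any countable collection of Bayesian results that can be written as uniform bounds on the expectations of nonnegative l.s.c. functions of the parameter and the path.

On any other Polish space the restriction can exclude all priors. Particular problems may still admit everywhere convergent priors, as Feldman's bandit does with Dirichlet priors. Theorem 4.8 shows that this depends on how the parameters are linked to the arms, and cannot follow from continuity and identification alone.

Three questions remain. The prior in Theorem 4.4 depends on the problem and is not constructed explicitly, and it would be useful to describe it in leading examples. The policy may break ties at random and as a function of the history, and we do not know whether a deterministic optimal policy always suffices. Finally, Proposition 4.10 is proved only for $\alpha=0$. For a patient agent, the value of information may interfere with the incentives on which that construction relies.

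## Appendix

Proof of Lemma 4.1. Both parts assert weak convergence of laws on $\Theta\times Z$. Give $P(\Theta)$ the bounded Lipschitz metric, which is dominated by the total variation norm. It suffices to treat functions $g$ with $|g|\le1$ that depend only on θ and the coordinates $0,\dots,t$ of the path, and are Lipschitz in these with some constant $\ell$.

*A regular kernel.* Suppose first that $q$ is replaced by a kernel $q'$ whose density is bounded, strictly positive and continuous on $Y\times X\times\Theta$. Mark the associated objects with a prime. By (F1), each posterior $\mu'_s$ is continuous in $(\mu,\omega)$. By (F1) again,
$$G'(\theta,\mu,\sigma)=\int g(\theta,\xi'^{\mu})\,L'_t(\theta)\,d\sigma$$
is continuous, and so is $\int G'(\theta,\mu,\sigma)\,\mu(d\theta)$. Let $G$ denote the corresponding function for $q$.

*Approximation.* Let $(\theta^n,\mu^n,\sigma^n)\to(\theta^\infty,\mu^\infty,\sigma^\infty)$, and fix $\delta>0$. Below, "large $n$" includes $n=\infty$. Choose a compact set $K\ni\theta^\infty$ with $\mu^\infty(K)>1-\delta$.

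Bounded, continuous, strictly positive densities are dense among all densities in $L_1(\lambda)$. Cover $X\times K$ by finitely many open sets, on each of which $q$ is at distance less than δ from one such density. Add the complement of $X\times K$ to the cover, with the density 1. A subordinate partition of unity gives a regular kernel $q'$ with $\|q-q'\|<\delta$ on $X\times K$. By continuity and compactness, the same inequality holds on $X\times O$ for some open $O\supset K$.

For large $n$ we have $\theta^n\in O$ and $\mu^n(O)>1-\delta$. So by (1), for $s\le t$,
$$\int|L_s(\theta^n)-L'_s(\theta^n)|\,d\sigma^n\le t\delta,\qquad\iint|L_s-L'_s|\,d\sigma^n\,d\mu^n\le(t+2)\delta.\tag{4}$$

Finite measures $m,m'$ with positive masses $a,a'$ satisfy $a\|m/a-m'/a'\|\le2\|m-m'\|$. Apply this to $m=L_s\mu^n$ and $m'=L'_s\mu^n$. The mass $a$ is then the density of $P_{\mu^n}^{\sigma^n}$ with respect to $\sigma^n$ on $\mathcal H_s$, so (4) gives
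$$E_{\mu^n}^{\sigma^n}\|\mu^n_s-\mu'^{\,n}_s\|\le2(t+2)\delta.$$
Define the $\mathcal H_t$-measurable variable
$$\Delta_n=\min\Big\{2,\ \ell\sum_{s\le t}\|\mu_s^n-\mu_s'^{\,n}\|\Big\}.$$
It bounds $|g(\theta,\xi^{\mu^n})-g(\theta,\xi'^{\mu^n})|$ for every θ. It also satisfies $E_{\mu^n}^{\sigma^n}\Delta_n\le c\delta$, where $c=2\ell(t+1)(t+2)$.

*Part (i).* For large $n$, the integrals $\int G\,d\mu^n$ and $\int G'\,d\mu^n$, evaluated at $(\mu^n,\sigma^n)$, differ by at most $(c+t+2)\delta$. The second converges to its value at $n=\infty$, and δ is arbitrary.

*Part (ii).* Let $\mu^\infty$ have full support, and fix $\eta>0$ before choosing δ. By (1), there is an open neighborhood $U$ of $\theta^\infty$ such that, under any policy, the laws generated by any two parameters in $U$ are within η on $\mathcal H_t$. For large $n$ we have $\theta^n\in U$ and $\mu^n(U)\ge\mu^\infty(U)/2>0$. Hence
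$$E_{\theta^n}^{\sigma^n}\Delta_n\le2\eta+\inf_{\theta\in U}E_\theta^{\sigma^n}\Delta_n\le2\eta+\frac{2c\delta}{\mu^\infty(U)}.$$
With (4), this gives for large $n$
$$|G-G'|(\theta^n,\mu^n,\sigma^n)\le t\delta+2\eta+\frac{2c\delta}{\mu^\infty(U)}.$$
Since $G'$ is continuous, the result follows on letting $n\to\infty$, then $\delta\to0$, and then $\eta\to0$. ∎
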